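# Exact Conditions for Splitting a Convex Function along its Dependency Graph

Claude

*Autonomous unpublished manuscript*

Two coordinates of a finite convex function on $\mathbb{R}^m$ are called dependent if the effects of changing them do not always add up. For every graph $G$ it is determined which families of coordinate sets suffice to write all convex functions with dependencies in $G$ as sums of convex functions of these sets, without auxiliary variables. The condition is that each block of $G$ lies in one of the sets. For polyhedral functions the same holds with blocks replaced by the classes of edges connected through triangles. In particular, there are a smooth strongly convex function on a cycle and a polyhedral function on a strip of triangles for which every convex decomposition has a summand depending on all $m$ variables. Moreover, every polyhedral convex function that is sufficiently close to the first example on a fixed box has a complete dependency graph. Sparse dependencies therefore guarantee neither the partial separability used by parallel bundle methods nor the existence of accurate sparse cutting plane models.

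**Keywords:** partial separability, convex decomposition, dependency graph, bundle methods
**MSC 2020:** 90C25; 26B25, 52B12, 90C06

## 1 Introduction

Let $f\colon\mathbb{R}^M\to\mathbb{R}$, $M=\{1,\dots,m\}$, be a convex function that is to be minimised by parallel processes, each working on a few coordinates. The bundle framework of Fischer and Helmberg [5] treats this task in several scenarios. For a single convex function it records dependencies between coordinates in a graph, but every process has to evaluate all of $f$. The subproblems become cheap once $f$ is given in the form

$$
f(y)=\sum_{J\in\mathcal{J}} f_J(y_J),\qquad f_J\colon\mathbb{R}^J\to\mathbb{R}\text{ convex}, \tag{D}
$$

for a family $\mathcal{J}$ of small subsets of $M$. Convexity of the individual summands matters here, because each of them receives its own affine minorants. We say that $\mathcal{J}$ *carries* $f$ if (D) exists.

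We ask whether sparse dependencies suffice to pass from the first scenario to the second. The graph recorded in [5] depends on the run of the algorithm, so we use an intrinsic notion. The *dependency graph* $G_f$ has vertex set $M$, and two distinct vertices $i,j$ are adjacent unless

$$
f(y+se_i+te_j)-f(y+se_i)-f(y+te_j)+f(y)=0\quad\text{for all } y\in\mathbb{R}^M,\ s,t\in\mathbb{R}. \tag{1}
$$

For smooth $f$ this is the sparsity pattern of the Hessian. Given a graph $G=(M,E)$, let $\mathcal{C}(G)$ be the set of convex functions $f\colon\mathbb{R}^M\to\mathbb{R}$ with $G_f\subseteq G$. Each of them is a sum of possibly nonconvex functions on the cliques of $G$. For quadratic functions it is well understood when the summands can be made convex.

**Theorem 1.** *([1, 6]) A graph $G$ is chordal if and only if every positive semidefinite matrix whose off-diagonal nonzeros lie on edges of $G$ is a sum of positive semidefinite matrices supported on cliques of $G$.*

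Thus the bags of any tree decomposition of $G$ carry all quadratic functions in $\mathcal{C}(G)$. We show that this principle fails beyond quadratic functions, and we determine what replaces it.

**1. General convex functions.** A family carries all of $\mathcal{C}(G)$ if and only if every block of $G$ is contained in one of its members (Theorem 9). The condition is already necessary for smooth strongly convex functions.

**2. Polyhedral functions.** A family carries all polyhedral functions in $\mathcal{C}(G)$ if and only if every triangle component of $G$ is contained in one of its members (Theorem 14). Polyhedral means a maximum of finitely many affine functions, as in Lagrangian relaxation of combinatorial problems. Triangle components arise by repeatedly merging edges that lie in a common triangle.

**3. Cutting plane models.** All functions in $\mathcal{C}(G)$ are pointwise limits of polyhedral functions in $\mathcal{C}(G')$ if and only if every block of $G$ is a clique of $G'$ (Theorem 17).

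The table lists, for $m\ge4$, how many variables a summand needs in the worst case. The *strip* is the graph in which $i$ and $j$ are adjacent if $1\le|i-j|\le2$. It is chordal, has treewidth two and has maximum degree at most four.

| Dependency graph | quadratic | polyhedral | general convex |
|---|---|---|---|
| tree | 2 | 2 | 2 |
| cycle | 3 | 2 | $m$ |
| strip | 3 | $m$ | $m$ |

Section 2 fixes the notation. The three results are proved in Sections 3, 4 and 5. Section 6 draws the consequences for clique decompositions and for the parallel framework.

**Literature review.** Convex decompositions of partially separable functions were studied by Griewank and Toint [6]. They obtain locally convex summands by moving quadratic terms between them, and they identify sparsity patterns without fill-in as the decisive structure. Sun, Andersen and Vandenberghe [13] exploit this structure in conic optimisation. Algorithms for nonsmooth sums such as [4, 5] take (D) as given.

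Closest to our question is Section 8 of Kubjas, Kuznetsova, Robeva, Semnani and Sodomaco [7], who ask when a log-concave density in a graphical model has log-concave clique factors. They give a counterexample for each non-chordal graph, a positive answer for Gaussian densities on chordal graphs, and a sufficient condition for twice differentiable clique potentials. Our Lemma 4 carries out the transfer of curvature from [6] globally and without smoothness.

For polyhedral functions, (D) corresponds to a Minkowski decomposition. Padrol, Pilaud and Poullot [9] study polytopes whose edge directions are $e_i-e_j$ with $ij\in E$. For triangle-free graphs these are zonotopes, which is a special case of Lemma 11. Proving indecomposability by propagation through rigid faces is a classical method, see Shephard [12], and Padrol and Poullot [10] apply it to modified zonotopes. Lemma 13 is an argument of this kind.

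In contrast to the work on clique decompositions, we allow arbitrary index sets and obtain necessary and sufficient conditions for every graph. To our knowledge, the necessity part of Theorem 9 as well as Theorems 14 and 17 are new.

## 2 The Dependency Graph

As in [5], $y_{|J}$ denotes the vector that agrees with $y$ on $J$ and is zero elsewhere. We write $\mathbf{1}$ for the vector of all ones and $A[x]:=x^TAx$ for a symmetric matrix $A$. Families $\mathcal{J}$ are nonempty.

**Definition 2.** A *block* of $G$ is a maximal connected subgraph without a cut vertex. A *triangle component* of $G$ is either an isolated vertex or the subgraph formed by one class of the finest equivalence relation on $E$ in which the edges of each triangle are equivalent. A subgraph is *contained* in $J\subseteq M$ if all its vertices are.

Bridges and isolated vertices are blocks, and an edge lying in no triangle is a triangle component. Any two distinct edges of a block lie on a common cycle [3, Section 3.1].

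The next observation is the usual argument behind the Hammersley–Clifford theorem [8]. For $C\subseteq M$ put

$$
f^C(y):=\sum_{I\subseteq C}(-1)^{|C\setminus I|}f(y_{|I}).
$$

This function depends only on $y_C$.

**Observation 3.** *Let $f\in\mathcal{C}(G)$. Then $f=\sum_C f^C$, where $C$ runs over the cliques of $G$ including the empty one. If $M$ is the disjoint union of $I$, $Z$ and $I'$, and no edge joins $I$ to $I'$, then*

$$
f(y)=f(y_{|I\cup Z})+f(y_{|Z\cup I'})-f(y_{|Z}). \tag{2}
$$

**Proof.** Möbius inversion gives $f(y_{|J})=\sum_{C\subseteq J}f^C(y)$ for all $J\subseteq M$. If $C$ contains two nonadjacent vertices, the terms of $f^C$ fall into groups of four that vanish by (1). Identity (2) follows because each clique lies in $I\cup Z$ or in $Z\cup I'$. □

## 3 General Convex Functions

### 3.1 Splitting at a Cut Vertex

The curvature of a convex function along a line is a scalar measure, and a family of such measures has a greatest lower bound. This allows splitting at a single shared variable.

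**Lemma 4.** *In the situation of (2) suppose $|Z|\le1$. Then $f$ is the sum of a function in $\mathcal{C}(G[I\cup Z])$ and a function in $\mathcal{C}(G[Z\cup I'])$.*

**Proof.** For $Z=\emptyset$ this is (2). Otherwise write $y=(x,z,x')\in\mathbb{R}^I\times\mathbb{R}\times\mathbb{R}^{I'}$. By (2) we have $f=g+h$ with

$$
g(x,z):=f(x,z,0),\qquad h(z,x'):=f(0,z,x')-f(0,z,0).
$$

For affine maps $\xi\colon\mathbb{R}\to\mathbb{R}^I$ and $\xi'\colon\mathbb{R}\to\mathbb{R}^{I'}$ let $\mu_\xi$ and $\nu_{\xi'}$ be the second distributional derivatives of $z\mapsto g(\xi(z),z)$ and $z\mapsto h(z,\xi'(z))$. The first function is convex and the second is a difference of convex functions. Hence both derivatives are real Radon measures and $\mu_\xi\ge0$. Convexity of $f$ along the line $z\mapsto(\xi(z),z,\xi'(z))$ gives

$$
\mu_\xi+\nu_{\xi'}\ge0\qquad\text{for all }\xi,\xi'.
$$

The real Radon measures form an order complete vector lattice [2, Chapter III, §1]. So $\mu:=\inf_\xi\mu_\xi\ge0$ exists, and $-\nu_{\xi'}\le\mu\le\mu_\xi$ for all $\xi,\xi'$.

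Choose a convex $\varphi\colon\mathbb{R}\to\mathbb{R}$ with $\varphi''=\mu$. Then $g-\varphi(z)$ and $h+\varphi(z)$ are convex along all lines on which $z$ varies. Along the other lines they are convex because $f$ is. Finally, neither fixing variables nor adding a univariate function creates dependencies. □

### 3.2 A Family of Matrices

In the remainder of this section up to Theorem 9, $G$ is a single block with $m\ge2$. We construct a positive definite matrix with two possible modifications on each edge. Each modification makes the quadratic form small at a prescribed vector, yet modifications on different edges can be combined freely without losing definiteness.

Orient the edges arbitrarily and put $b_a:=e_j-e_i$ for $a=(i,j)\in E$. For weights $\omega\in\mathbb{R}^E_{>0}$ let $L:=\sum_a\omega_ab_ab_a^T$ be the Laplacian, whose kernel is spanned by $\mathbf{1}$. For $a=(i,j)$ define $w^a$ and $R_a$ by

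$$
Lw^a=b_a,\qquad w^a_i=0,\qquad R_a:=w^a_j=L[w^a]>0.
$$

**Observation 5.** *The weights can be chosen so that $\langle b_{a'},w^a\rangle\ne0$ for all distinct $a,a'\in E$.*

**Proof.** The quantity equals $b_{a'}^T(L+\mathbf{1}\mathbf{1}^T)^{-1}b_a$ and is a rational function of $\omega$. Take a cycle through $a$ and $a'$, say of length $n$, and extend it to a connected spanning subgraph without further cycles. Let $\omega$ be the incidence vector of this subgraph. Then the inverse exists, and $w^a$ changes by $1/n$ in absolute value along each edge of the cycle other than $a$. So none of these finitely many rational functions is identically zero, and they are simultaneously nonzero at some positive $\omega$. □

**Lemma 6.** *There are symmetric matrices $Q$, $D_a^+$, $D_a^-$ and vectors $v_a^+$, $v_a^-$, $a\in E$, with the following properties.*

*(i) The off-diagonal nonzeros of $Q$ lie exactly on $E$, and $D_a^\pm[x]$ depends only on the two coordinates of $a$.*

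*(ii) $Q+\sum_{a\in F}D_a^{\sigma_a}\succ0$ for all $F\subseteq E$ and $\sigma\in\{+,-\}^F$.*

*(iii) $Q[\mathbf{1}]=m$, and for all $a\in E$ we have $v_a^++v_a^-=2\cdot\mathbf{1}$ and $(Q+D_a^\pm)[v_a^\pm]=\frac12$.*

**Proof.** Fix weights as in Observation 5. For $a=(i,j)$ and $s\in\mathbb{R}$ define a symmetric matrix $N_a(s)$ and a vector $v_a(s)$ by

$$
N_a(s)[x]:=\frac{2(x_j-x_i-sx_i)^2-(x_j-x_i)^2}{R_a},\qquad v_a(s):=\mathbf{1}+\frac{s}{R_a}w^a.
$$

The Cauchy–Schwarz inequality yields $(x_j-x_i)^2=\langle Lw^a,x\rangle^2\le R_aL[x]$, with equality exactly on $\operatorname{span}\{\mathbf{1},w^a\}$. Within this plane, $x_j-x_i=sx_i$ holds exactly for the multiples of $v_a(s)$. Therefore

$$
L+N_a(s)\succeq0,\qquad \ker\big(L+N_a(s)\big)=\operatorname{span}\{v_a(s)\}. \tag{3}
$$

Next we choose numbers $s_a>0$, one edge after the other, so that

$$
L+\sum_{a\in F}N_a(\sigma_as_a)\succ0\qquad\text{whenever }|F|\ge2,\ \sigma\in\{+,-\}^F. \tag{4}
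$$

The first number is arbitrary. Suppose (4) holds for the edges treated so far, and let $a'$ be the next edge. Consider $A=L+\sum_{a\in F}N_a(\sigma_as_a)$ for a nonempty set $F$ of earlier edges. If $|F|\ge2$, then $A\succ0$. If $F=\{a\}$, then $A\succeq0$ has the kernel given in (3), and

$$
\langle b_{a'},v_a(\pm s_a)\rangle=\pm\frac{s_a}{R_a}\langle b_{a'},w^a\rangle\ne0 .
$$

Since $N_{a'}(0)=b_{a'}b_{a'}^T/R_{a'}$, in both cases $A+N_{a'}(0)\succ0$. There are finitely many such $A$, so $A+N_{a'}(\pm s_{a'})\succ0$ holds for all of them if $s_{a'}$ is small. This proves (4).

Now put $v_a^\pm:=v_a(\pm s_a)$ and, for $\eta>0$ and $a=(i,j)$,

$$
Q:=\frac1\eta L+\mathrm{Id},\qquad D_a^\pm:=\frac1\eta N_a(\pm s_a)-\Big(\|v_a^\pm\|^2-\frac12\Big)e_ie_i^T.
$$

Property (i) is clear. Property (iii) follows from (3) and $(v_a^\pm)_i=1$.

For (ii), the case $F=\emptyset$ is immediate, and for $|F|\ge2$ it follows from (4) when $\eta$ is small. For $F=\{a\}$ the matrix has the form $\frac1\eta A+B$ with $A\succeq0$, $\ker A=\operatorname{span}\{v_a^\pm\}$ and $B[v_a^\pm]=\frac12$. On the compact set of unit vectors with $B[x]\le0$ the form $A[x]$ is bounded away from zero. So this matrix is also positive definite for small $\eta$. □

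### 3.3 A Function that Does Not Split

We state the obstruction in a form that also covers the approximations of Section 5. A *mollifier* is a nonnegative $C^\infty$ function on $\mathbb{R}^M$ with compact support and integral one.

**Definition 7.** A convex function $p\colon\mathbb{R}^M\to\mathbb{R}$ has *split curvature* if for every mollifier $\rho$

$$
\nabla^2(p*\rho)(y)=\sum_{j\in M}A_j(y)\qquad\text{for all }y\in\mathbb{R}^M,
$$

where each $A_j(y)$ is positive semidefinite and does not depend on $y_j$.

If $p=\sum_jh_j$ with $h_j$ convex and independent of $y_j$, then $p$ has split curvature, as $A_j=\nabla^2(h_j*\rho)$ shows.

**Lemma 8.** *Let $G$ be a block with $m\ge2$. There are a strongly convex $C^\infty$ function $f$ with bounded Hessian and $G_f=G$, and a number $\delta>0$, such that*

$$
\max_{y\in[-2,2]^M}|f(y)-p(y)|\ge\delta
$$

*for every convex function $p$ with split curvature.*

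**Proof.** We insert the matrices of Lemma 6 by a standard logarithmic cut-off. Let $\psi\colon\mathbb{R}\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\kappa\in(0,1)$ and $z\in\mathbb{R}^2$ set

$$
\chi(z):=\psi\big(-\kappa\log(2\|z\|)\big),\qquad\chi(0):=1 .
$$

This function is smooth, equals one near the origin and is supported in $\{\|z\|<\frac12\}$. Moreover, $\|z\|\,\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|=O(\kappa)$ uniformly in $z$. For a fixed symmetric $2\times2$ matrix $D$ the product rule therefore gives

$$
\nabla^2\big(\tfrac12\chi(z)D[z]\big)=\chi(z)D+O(\kappa)\qquad\text{uniformly in }z. \tag{5}
$$

For each $j\in M$ choose an incident edge $a(j)$, and define

$$
f(y):=\frac12Q[y]+\frac12\sum_{j\in M}\sum_{\sigma\in\{+,-\}}\chi\big((y-\sigma e_j)_{a(j)}\big)\,D^\sigma_{a(j)}[y-\sigma e_j].
$$

In the coordinate plane of an edge, the cut-offs belonging to that edge have distinct centres among $(\pm1,0)$ and $(0,\pm1)$. Their supports are disjoint. By (5), at each point $y$ there are signs $\sigma_a$ and numbers $\chi_a\in[0,1]$ with

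$$
\nabla^2f(y)=Q+\sum_{a\in E}\chi_aD_a^{\sigma_a}+O(\kappa).
$$

Apart from the error term, this is a convex combination of the finitely many positive definite matrices in Lemma 6(ii). For small $\kappa$ the function $f$ is thus strongly convex with bounded Hessian.

The term indexed by $(j,\sigma)$ vanishes unless $y_j$ is within $\frac12$ of $\sigma1$. Consequently

$$
\nabla^2f=Q\ \text{ near }0,\qquad\nabla^2f=Q+D^\pm_{a(j)}\ \text{ near }\pm e_j. \tag{6}
$$

Lemma 6(i) and (6) give $G_f=G$.

Choose a mollifier $\rho$ supported in a ball around the origin of radius less than one, so small that $f*\rho$ has the same Hessians as $f$ at $0$ and at all $\pm e_j$. For continuous $p$ define the linear functional

$$
\Lambda(p):=\nabla^2(p*\rho)(0)[\mathbf{1}]-\frac12\sum_{j\in M}\sum_{\sigma\in\{+,-\}}\nabla^2(p*\rho)(\sigma e_j)[v^\sigma_{a(j)}].
$$

Moving the derivatives to $\rho$ shows $|\Lambda(p)|\le C\max_{[-2,2]^M}|p|$ for some constant $C>0$. By (6) and Lemma 6(iii) we have $\Lambda(f)=m-\frac m2=\frac m2$.

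Now let $p$ have split curvature. The form $A_j(0)$ is convex, $\mathbf{1}$ is the midpoint of $v^+_{a(j)}$ and $v^-_{a(j)}$, and $A_j(0)=A_j(\pm e_j)\preceq\nabla^2(p*\rho)(\pm e_j)$. Hence

$$
A_j(0)[\mathbf{1}]\le\frac12\sum_\sigma A_j(0)[v^\sigma_{a(j)}]\le\frac12\sum_\sigma\nabla^2(p*\rho)(\sigma e_j)[v^\sigma_{a(j)}].
$$

Summation over $j$ gives $\Lambda(p)\le0$. Thus $\Lambda(f-p)\ge\frac m2$, and $\delta:=m/(2C)$ has the required property. □

**Theorem 9.** *For any graph $G$ on $M$ and any family $\mathcal{J}$ the following statements are equivalent:*

*(i) $\mathcal{J}$ carries every function in $\mathcal{C}(G)$,*

*(ii) $\mathcal{J}$ carries every strongly convex $C^\infty$ function in $\mathcal{C}(G)$,*

*(iii) every block of $G$ is contained in a member of $\mathcal{J}$.*

**Proof.** The implication (i) $\Rightarrow$ (ii) is trivial.

**(iii) $\Rightarrow$ (i):** We show by induction on $m$ that the blocks carry $\mathcal{C}(G)$. If $G$ is not itself a block, Lemma 4 applies with $I,I'\ne\emptyset$. Both induced subgraphs are smaller than $G$, and each of their blocks lies in a block of $G$.

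**(ii) $\Rightarrow$ (iii):** Suppose a block with vertex set $K$ is contained in no member. If $|K|=1$, then $\mathcal{J}$ does not carry $\|y\|^2$. Otherwise let $f$ be the function of Lemma 8 for this block, and assume that $\mathcal{J}$ carries $f(y_K)+\|y_{M\setminus K}\|^2$. Setting $y_{M\setminus K}=0$ expresses $f$ as a sum of convex functions, each independent of some coordinate in $K$. So $f$ has split curvature, contradicting Lemma 8. □

## 4 Polyhedral Functions

### 4.1 Moving Kinks

A continuous function $p\colon\mathbb{R}^M\to\mathbb{R}$ is *piecewise affine* if it is affine on each cell of some finite arrangement $\mathcal{H}$ of hyperplanes. For $H\in\mathcal{H}$ fix an affine function $\ell_H$ with zero set $H$ and unit gradient $n_H$. Near a point $x\in H$ lying on no other hyperplane of $\mathcal{H}$,

$$
p=\theta^p_H(x)\,|\ell_H|+\text{an affine function}.
$$

We call $\theta^p_H$ the *kink* of $p$ along $H$. It is defined almost everywhere on $H$, takes finitely many values and is linear in $p$. Statements about kinks are understood almost everywhere.

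**Observation 10.** *Let $p$ be piecewise affine.*

*(i) For each mollifier $\rho$,*

$$
\nabla^2(p*\rho)(y)=2\sum_{H\in\mathcal{H}}n_Hn_H^T\int_H\theta^p_H(x)\rho(y-x)\,dx. \tag{7}
$$

*(ii) $p$ is convex if and only if all its kinks are nonnegative.*

*(iii) Suppose $p$ depends only on $y_C$. If $n_H$ is supported in $C$, then $\theta_H^p$ depends only on $x_C$. Otherwise $\theta_H^p=0$.*

**Proof.** The gradient is constant on each cell and jumps by $2\theta^p_Hn_H$ across $H$, so integration by parts gives (7). If all kinks are nonnegative, the functions $p*\rho$ are convex, and hence so is their limit $p$. The converse and (iii) follow from the local form of $p$. □

**Lemma 11.** *Every polyhedral $f\in\mathcal{C}(G)$ is a sum of polyhedral functions, one on the vertex set of each triangle component of $G$.*

**Proof.** The edges of a clique belong to a single triangle component. Assign each term $f^C$ of Observation 3 with $|C|\ge2$ to that component, and each remaining term to any component containing $C$. This gives $f=\sum_Tp_T$, where $T$ runs over the triangle components. All $f^C$ are piecewise affine, and we use a common arrangement $\mathcal{H}$ for them.

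First let $n_H$ have two nonzero entries $i$ and $j$. By Observation 10(iii), only cliques containing both $i$ and $j$ contribute a kink along $H$. All of these are assigned to the same component. Hence each $\theta_H^{p_T}$ is either zero or equal to $\theta_H^f\ge0$.

Now let $H=\{y\colon y_i=c\}$. Only components $T$ containing $i$ contribute, and $\theta_H^{p_T}$ depends only on the neighbours of $i$ in $T$. These sets of neighbours are pairwise disjoint because the components share no edges. So the essential minima $\mu_T$ of the kinks $\theta_H^{p_T}$ are attained simultaneously on a set of positive measure in $H$. This shows $\sum_{T\ni i}\mu_T\ge0$.

Subtract $\mu_T|y_i-c|$ from each of these $p_T$, and add $(\sum_{T\ni i}\mu_T)|y_i-c|$ to one of them. The sum is unchanged, all kinks along $H$ become nonnegative, and no other kink is affected. After treating all such hyperplanes, every $p_T$ is convex by Observation 10(ii). □

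### 4.2 A Rigid Function

Up to Theorem 14, let $G$ be a single triangle component with $m\ge2$, and let $\mathcal{T}$ be its set of triangles. We place a kink along $y_i=y_j$ for each edge. Each triangle then ties its three kinks together, and it does so at a location of its own.

Choose distinct numbers $c_t\in\{3,6,9,\dots\}$ and vertices $o(t)\in t$ for $t\in\mathcal{T}$. Define

$$
\begin{aligned}
q_t(y)&:=|y_{o(t)}-c_t|+\sum_{\{i,j\}\subset t}|y_i-y_j|,\\
f_0(y)&:=\sum_{t\in\mathcal{T}}|y_{o(t)}-c_t|+\sum_{ij\in E}|y_i-y_j|,\\
f(y)&:=f_0(y)+\sum_{t\in\mathcal{T}}\max\{0,1-q_t(y)\}.
\end{aligned} \tag{8}
$$

By the triangle inequality,

$$
|y_i-c_t|\le q_t(y)\qquad\text{for all }i\in t. \tag{9}
$$

**Observation 12.** *The function $f$ in (8) is polyhedral and belongs to $\mathcal{C}(G)$.*

**Proof.** Each term depends on a clique only, so $G_f\subseteq G$. For a set $P\subseteq\mathcal{T}$ of pairwise vertex-disjoint triangles put $f_P:=f_0+\sum_{t\in P}(1-q_t)$. The subtracted absolute values are distinct terms of $f_0$, so $f_P$ is polyhedral. Clearly $f_P\le f$. At any point $y$ the triangles with $q_t(y)\le1$ are pairwise vertex-disjoint by (9), and equality holds for this choice of $P$. Hence $f=\max_Pf_P$. □

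Call $h$ a *summand* of $f$ if both $h$ and $f-h$ are convex. A summand is affine on every convex set on which $f$ is affine.

For an edge $a=ij$ let $y^a$ be the point with $y^a_i=y^a_j=0$ and $y^a_l=-l$ for all other $l$. Near $y^a$ the function $f$ is $|y_i-y_j|$ plus an affine function. In particular $G_f=G$. Moreover, each summand satisfies

$$
h=\alpha_a(h)\,|y_i-y_j|+\text{an affine function}\qquad\text{near }y^a \tag{10}
$$

for a unique number $\alpha_a(h)$.

**Lemma 13.** *For every summand $h$ of $f$ the number $\alpha_a(h)$ is the same for all $a\in E$.*

**Proof.** Since $G$ is a triangle component, it suffices to compare the edges of one triangle $t$. Put $c:=c_t$ and restrict all functions to the three-dimensional affine space

$$
S:=\{y\colon y_l=-l\text{ for all }l\notin t\},
$$

which contains $y^a$ for the three edges $a$ of $t$. Every other triangle $t'$ has a vertex outside $t$, so $q_{t'}>1$ on $S$ by (9). Therefore

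$$
f=\max\{1,q_t\}+u\qquad\text{on }S. \tag{11}
$$

Here $u$ is a constant plus a sum of terms $|y_i-\gamma|$ with $i\in t$. In each term either $\gamma=-l$ for some $l\notin t$, or $\gamma=c_{t'}$ and $i=o(t')$ for some $t'\ne t$.

We first determine $h$ on $U:=\{y\in S\colon q_t(y)<2\}$. By (9), $u$ is affine on $U$. The function $q_t$ is a polyhedral norm of $y_t-(c,c,c)$, so $B:=\{y\in S\colon q_t(y)\le1\}$ is a three-dimensional polytope. By (11), $h$ agrees on $B$ with an affine function $h_0$.

For a facet $F$ of $B$ let $K_F$ be the cone over $F$ with apex $(c,c,c)$. The function $q_t$ is affine on $K_F$, so $f$ and $h$ are affine on the convex set $K_F\cap\{1\le q_t<2\}$. As $h-h_0$ vanishes on $F$, it equals $\lambda_F(q_t-1)$ on this set for some number $\lambda_F$. Cones over adjacent facets share a ray, so all $\lambda_F$ have the same value $\lambda$. Thus

$$
h=h_0+\lambda\max\{0,q_t-1\}\qquad\text{on }U. \tag{12}
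$$

It remains to show $\alpha_a(h)=\lambda$ for each edge $a=ij$ of $t$. Let $k$ be the third vertex. Within the plane $y_i=y_j$ of $S$, follow the two segments

$$
(y_i,y_k)\colon\quad(0,-k)\ \longrightarrow\ \big(c-\tfrac14,-k\big)\ \longrightarrow\ \big(c-\tfrac14,c-\tfrac34\big).
$$

This path starts at $y^a$. Along it we have $y_i-y_k\ge\frac12$ and $y_{o(t)}\le c-\frac14$, hence $q_t\ge\frac54$. So near each point of the path, $\max\{1,q_t\}$ is $|y_i-y_j|$ plus an affine function.

At most one term of $u$ is nonsmooth at any point of the path. On the first segment, $y_k=-k$ is not one of the numbers $\gamma$, while $y_i=y_j\ge0$ and each $c_{t'}$ occurs in at most one term. On the second segment, $y_i=y_j$ is not an integer, and the terms in $y_k$ have distinct $\gamma$.

Hence, near each point of the path, $h$ is affine on each of the at most four sectors cut out by the plane $y_i=y_j$ and possibly one further plane $\ell=0$. Use $y_i-y_j$ and $\ell$ as two of three affine coordinates. Tangential derivatives of $h$ agree on the two sides of each plane by continuity. It follows that locally

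$$
h=\alpha|y_i-y_j|+\alpha'|\ell|+\text{an affine function},
$$

where the second term is absent if there is no further plane. The coefficient $\alpha$ is therefore locally constant along the path. At the start it is $\alpha_a(h)$. At the end $q_t\in\{\frac54,\frac74\}$, so it is $\lambda$ by (12). □

**Theorem 14.** *For any graph $G$ on $M$, a family $\mathcal{J}$ carries every polyhedral function in $\mathcal{C}(G)$ if and only if every triangle component of $G$ is contained in a member of $\mathcal{J}$.*

**Proof.** Sufficiency is Lemma 11. Suppose a triangle component with vertex set $K$ is contained in no member. If $K=\{i\}$, then $\mathcal{J}$ does not carry $|y_i|$. Otherwise let $f$ be the function (8) for this component, and assume that $\mathcal{J}$ carries $f(y_K)$.

Setting $y_{M\setminus K}=0$ gives $f=\sum_Jh_J$, where each summand $h_J$ is independent of some coordinate $j\in K$. By (10), $\alpha_a(h_J)=0$ for an edge $a$ incident with $j$. By Lemma 13 this holds for all edges. This contradicts $\sum_J\alpha_a(h_J)=\alpha_a(f)=1$. □

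**Remark 15.** The obstruction occurs in Lagrangian relaxation of packing constraints, the setting of [5, Example 19]. The proof uses $f$ and its summands only in a bounded open box, which a translation moves into $\mathbb{R}^M_+$. Write the translated function as $\max_k(d_k+\langle g_k,y\rangle)$, choose a vector $b\ge0$ with $b\ge g_k$ for all $k$, and let $A\ge0$ have the columns $b-g_k$. With $\mathcal{X}$ the set of standard basis vectors, the function becomes

$$
b^Ty+\max_{x\in\mathcal{X}}\,(d^Tx-y^TAx).
$$

Even a convex decomposition valid only for $y\ge0$ needs a summand depending on all multipliers.

## 5 Cutting Plane Models

Theorem 14 shows that a sparse polyhedral function need not be a sum of small convex pieces. One might therefore hope to approximate the function of Lemma 8 by sparse polyhedral models, even though it has no decomposition. A single missing dependency already rules this out.

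**Lemma 16.** *A polyhedral function whose dependency graph is not complete has split curvature.*

**Proof.** Let $j$ and $k$ be distinct and nonadjacent in $G_p$. By (2), $p=p'+p''$ with piecewise affine functions $p'$ independent of $y_j$ and $p''$ independent of $y_k$. For each hyperplane $H$ of a common arrangement,

$$
\theta_H^p=\theta_H^{p'}+\theta_H^{p''}\ge0 .
$$

We distribute the terms of (7) between $A_j$ and $A_k$. Note that if $H$ is parallel to $e_j$ and a function $\theta\ge0$ on $H$ does not depend on $x_j$, then $\int_H\theta(x)\rho(y-x)\,dx$ is nonnegative and independent of $y_j$.

If $(n_H)_k\ne0$, then $\theta_H^p=\theta_H^{p'}$ by Observation 10(iii). Either this kink vanishes, or $H$ is parallel to $e_j$ and the kink is independent of $x_j$. We put the term into $A_j$. Symmetrically, terms with $(n_H)_j\ne0$ go into $A_k$.

In the remaining case write the points of $H$ as $(z,x_j,x_k)$, where $x_j$ and $x_k$ are unrestricted. Put $\mu(z):=\operatorname{ess\,inf}_{x_k}\theta_H^{p'}(z,x_k)$. Then

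$$
\theta_H^p=\big(\theta_H^{p'}(z,x_k)-\mu(z)\big)+\big(\theta_H^{p''}(z,x_j)+\mu(z)\big).
$$

The first bracket is nonnegative by the choice of $\mu$. The second equals $\operatorname{ess\,inf}_{x_k}\theta_H^p$ and is nonnegative as well. We put the contribution of the first into $A_j$ and that of the second into $A_k$. □

**Theorem 17.** *For graphs $G$ and $G'$ on $M$ the following statements are equivalent:*

*(i) every $f\in\mathcal{C}(G)$ is the pointwise limit of a sequence of polyhedral functions in $\mathcal{C}(G')$,*

*(ii) the vertex set of every block of $G$ is a clique of $G'$.*

*Moreover, let $G$ be a block with $m\ge2$, and take $f$ and $\delta$ from Lemma 8. Then every polyhedral $p$ with $|f-p|<\delta$ on $[-2,2]^M$ has a complete dependency graph.*

**Proof.** The last statement combines Lemmas 8 and 16.

**(ii) $\Rightarrow$ (i):** By Theorem 9, $f$ is a sum of convex functions on the blocks. Replace each by its cutting plane model built from subgradients at the first $n$ points of a dense sequence. The sum of these models is polyhedral and lies in $\mathcal{C}(G')$. It converges pointwise to $f$ because subgradients are locally bounded.

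**(i) $\Rightarrow$ (ii):** Let $K$ be the vertex set of a block with $|K|\ge2$, and let $f$ be the function of Lemma 8 for this block. Approximate $f(y_K)$ as in (i) and set $y_{M\setminus K}=0$. Pointwise convergence of finite convex functions to a finite limit is uniform on compact sets [11, Theorem 10.8]. So the restricted approximations eventually have a complete dependency graph on $K$, and this graph is contained in $G'$. □

## 6 Consequences

A *diamond* is the complete graph on four vertices with one edge removed.

**Corollary 18.** *The cliques of $G$ carry all of $\mathcal{C}(G)$ if and only if every block of $G$ is complete. They carry all polyhedral functions in $\mathcal{C}(G)$ if and only if $G$ has no induced diamond.*

**Proof.** The first statement is a case of Theorem 9. For the second we apply Theorem 14. An induced diamond puts two nonadjacent vertices into one triangle component. If there is none, the common neighbours of the ends of any edge are pairwise adjacent, so each edge lies in exactly one maximal clique. This clique is the same for the edges of a triangle, and hence it contains the whole triangle component. □

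Applied to $e^{-f}$, the first statement settles the question of [7] for everywhere positive densities. All such log-concave densities that factorise according to $G$ have log-concave clique factors exactly if every block of $G$ is complete. The counterexamples are integrable because the functions in Theorem 9(ii) are strongly convex.

**Corollary 19.** *For every $m\ge4$ there are a strongly convex $C^\infty$ function whose dependency graph is the cycle on $m$ vertices, and a polyhedral function whose dependency graph is the strip, with the following property. Whichever decomposition (D) is supplied, the partially separable method of [5, Section 5] never has two active processes at the same time.*

**Proof.** The cycle is a block and the strip is a triangle component. Apply Theorems 9 and 14 to the family of all proper subsets of $M$. The functions in their proofs have the stated dependency graphs, and each decomposition has a summand with index set $M$. This summand belongs to the subproblem of every process. By [5, Observation 15], processes running in parallel have no summand in common. □

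In these examples there are $\lfloor m/2\rfloor$ and $\lceil m/3\rceil$ coordinates, respectively, whose steps do not interact at all. The loss of parallelism comes from requiring convex summands.

**Remark 20.** The three theorems describe the worst case for a given graph, and an individual function may admit a finer decomposition. In Lemma 8, both $\delta$ and the condition number of $f$ depend on $G$, and we give no bounds on them. Functions taking the value $+\infty$, changes of coordinates and reformulations with auxiliary variables are not covered.
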